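\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\bit}{\{0,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\PP}{\mathbf{PP}}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}

\title{\textbf{A Simple Proof that Efficiently Generatable Pure States\\
Are Learnable with a PP Oracle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

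\begin{document}
\maketitle

\begin{abstract}
How much computational power is needed to recover a description of an
efficiently generatable quantum state from copies of it? Hiroka and Hsieh
[arXiv 2024] proved that, for pure states, quantum polynomial time with a $\PP$
oracle is enough, even for proper learning in the worst case. Their proof
combines a distinguishability theorem for $4$-designs, a postselection
algorithm for maximum likelihood, and a concentration argument for smoothed
log-likelihoods.

In this work, we give a short proof of the full theorem that needs none of
these three ingredients. We measure the copies in pairs with an explicit
circuit. The Bhattacharyya coefficient of the outcome distributions of two pure
states is then exactly $(1+|\ip{\psi}{\phi}|^2)/2$. Consequently, any
hypothesis of at least average likelihood is accurate with high probability,
and one $\PP$ query per bit finds such a hypothesis. The argument also lowers
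the dependence of the number of copies on the inverse accuracy from quartic to
quadratic.
\end{abstract}

\section{Introduction}

A basic task of learning theory, going back to Valiant~\cite{Val84}, is to
determine what computational resources make a class learnable. For
polynomial-size classical circuits in the PAC model, Occam's
razor~\cite{BEHW87} gives a very short argument that an $\mathbf{NP}$ oracle
suffices. The oracle finds a consistent hypothesis bit by bit, and a union bound
shows that no inaccurate hypothesis is consistent.

This paper concerns the corresponding problem for quantum states. A known
quantum polynomial-time (QPT) algorithm $\cC$ maps each $x\in\bit^\ell$ to a
pure state $\ket{\psi_x}$. From copies of $\ket{\psi_x}$, the learner has to
find $h\in\bit^\ell$ with $\ket{\psi_h}$ close to $\ket{\psi_x}$. If running
time is ignored, polynomially many copies are enough~\cite{CL21,BO21}. The main
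theorem of Hiroka and Hsieh~\cite[Theorem~4.1]{HH24} says that a QPT learner
with a $\PP$ oracle succeeds for every $x$. Its proof is considerably more
involved than Occam's razor. It imports a theorem on approximate
$4$-designs~\cite{AE07}, simulates a postselected computation to maximize the
likelihood almost exactly, and adds noise to the data to control the error of
this maximization. This leads to the following question.
\begin{center}
\emph{Can the $\PP$ upper bound be proved as directly as Occam's razor?}
\end{center}

\subsection{Our Results}

We give such a proof (Theorem~\ref{thm:main}). It rests on two observations.

\begin{enumerate}
\item An explicit measurement on two copies separates any two pure states, and
an exact identity says by how much (Lemma~\ref{lem:measure}). Its proof involves
no moment estimate, no inequality, and no theorem about designs.

\item The likelihood need not be maximized. A hypothesis whose likelihood is at
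least the average over all $2^\ell$ hypotheses is good enough, and a
deterministic greedy search finds one.
\end{enumerate}

The resulting learner reaches trace distance $1/\epsilon$ with probability
$1-1/\delta$ from $O(\epsilon^2(\ell+\log\delta))$ copies, which matches the
inefficient learner of Chung and Lin~\cite{CL21}. Table~\ref{tab} compares the
two proofs. Our learner measures two copies jointly, as the learning model
allows, whereas that of~\cite{HH24} measures one copy at a time.

\begin{table}[ht]
\centering\small
\begin{tabularx}{\textwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
\textbf{Step} & \textbf{Hiroka and Hsieh~\cite{HH24}} & \textbf{This work}\\
\midrule
Measurement & Approximate $4$-design, with the analysis cited from~\cite{AE07}
& Explicit circuit, with an identity proved here\\[3pt]
Search & Likelihood within a factor $1+1/\poly$ of the maximum, by
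amplification, postselection and conditional sampling
& Likelihood at least the average, by $\ell$ comparisons\\[3pt]
Accuracy & Smoothing, Hoeffding's inequality with a union bound, KL divergence,
Pinsker's inequality & A square root and a union bound\\[3pt]
Copies & $O(\epsilon^4L^2(\ell+\log\delta))$
& $O(\epsilon^2(\ell+\log\delta))$\\
\bottomrule
\end{tabularx}
\caption{The two proofs. Here $L$ is the bit length of one measurement outcome
in~\cite{HH24}.}
\label{tab}
\end{table}

\subsection{Technical Overview}

\paragraph{Our Learning Algorithm.}
The learner measures its copies and obtains a classical record $Z$. Let
$P_y(Z)$ be the probability of this record under hypothesis $y$. The learner
fixes the bits of $h$ in order, always keeping the half of the remaining
hypotheses that has the larger average likelihood. The average never decreases,
so $P_h(Z)\ge 2^{-\ell}P_x(Z)$ at the end. For a fixed $h$, this event has
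probability at most $2^{\ell/2}$ times the Bhattacharyya coefficient
$\sum_Z\sqrt{P_x(Z)P_h(Z)}$. The coefficient is multiplicative over independent
measurements. We therefore only need one measurement for which it is noticeably
below $1$ whenever the two states are far apart.

\paragraph{Measuring Two Copies at a Time.}
A rank-one measurement of a single copy has outcome probabilities
$|\ip{v_z}{\psi}|^2$. The coefficient is then
$\sum_z|\ip{v_z}{\psi}\ip{v_z}{\phi}|$, an $\ell_1$ norm, and higher moments
are the usual way to control it. Suppose instead that we measure
$\ket{\psi}\ket{\psi}$ and that the probabilities are $|\ip{v_z}{\psi}|^4$. The
coefficient becomes $\sum_z|\ip{v_z}{\psi}\ip{v_z}{\phi}|^2$, a squared
$\ell_2$ norm, which unitarity evaluates exactly. To build such a measurement,
we encode an unordered pair of bit vectors $\{j,k\}$ as the matrix
$jj^\top+kk^\top$. A Fourier transform turns this sum into the product that we
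need.

\subsection{More on Related Works}

\paragraph{On Learning with a PP Oracle.}
The plan of measuring first and then choosing a likely hypothesis is due to
Chung and Lin~\cite{CL21}, and~\cite{HH24} carries it out with a $\PP$ oracle.
Hiroka, Hsieh, and Morimae~\cite{HHM25} later treated agnostic learning of
quantumly samplable distributions. Their $\PP$ upper bound builds on the
maximum-likelihood algorithm of~\cite{HH24}, and applying it to states still
requires a separating measurement. The greedy search used here is the method of
conditional expectations~\cite{ES73}, and bounding the error of a likelihood
test by the Bhattacharyya coefficient is classical~\cite{Kai67}.

\paragraph{On Quantum Cryptography.}
Kretschmer~\cite{Kre21} broke pseudorandom states with a $\PP$ oracle. Cavalar
et al.~\cite{CGG25} did the same for one-way state generators with pure
outputs, by sampling a key bit by bit from its conditional distribution. Their
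statement concerns a random key. One could approach the worst case along this
route by pushing every error below $2^{-\ell}/\delta$. Such a proof would still
need the conditional sampler and, through~\cite{KT24}, the classical shadow
theorem~\cite{HKP20}, which uses third moments of the Clifford group and a
median-of-means estimator.

\paragraph{On Collective Measurements.}
Measurements with probabilities $|\ip{v_z}{\psi}|^4$ are well known in state
estimation, and correspond to weighted $2$-designs~\cite{HHH05,ZH18}. Zhu and
Hayashi~\cite[Theorem~2]{ZH18} computed their Fisher information, which is the
infinitesimal form of the identity in Lemma~\ref{lem:measure}. Our vectors
$v_z$ are quadratic phase states together with the standard basis, a known type
of design~\cite{RS07,BH16}. Our circuit follows the pattern of Bacon, Childs,
and van Dam~\cite{BCvD05}: compute a sum, erase the summands, and apply a
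Fourier transform. Recent works give Hellinger separation bounds for design
measurements~\cite{YXZ26} and an approximate circuit for Hayashi's continuous
collective measurement~\cite{YOPG26}. We use none of these results. Our
contribution is the observation that a two-copy measurement with an elementary
exact circuit, combined with greedy search, removes the technical steps from
the proof of the $\PP$ upper bound.

\subsection{Future Directions}

\paragraph{Go beyond pure states.}
Purity enters our proof only through Lemma~\ref{lem:measure}. The rest applies
to any efficiently generatable family with an efficient measurement that keeps
the Bhattacharyya coefficient of far-apart states below $1-1/\poly$. Hiroka and
Hsieh give cryptographic evidence that classical oracles cannot properly learn
all mixed states. Which natural families of mixed states admit such a
measurement?

\section{Preliminaries}

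\subsection{Notations}

Logarithms are in base $2$, and $\ii=\sqrt{-1}$. A polynomial is a polynomially
bounded function on $\mathbb{N}$ with positive integer values. The trace
distance of pure states satisfies $\TD(\psi,\phi)^2=1-|\ip{\psi}{\phi}|^2$.

\subsection{Quantum Circuits and PP}

A QPT algorithm is a polynomial-time uniform family of circuits, which may use
ancillas, measure qubits, and discard qubits. We work with the universal gate
set consisting of $H$, $S=\mathrm{diag}(1,\ii)$, and Toffoli.
Section~\ref{sec:gates} shows that this choice is immaterial. For a circuit
$\cQ$ with no input and one output bit, $\acc(\cQ)$ is the probability that it
outputs $1$.

We use two textbook facts.
\begin{description}
\item[Reversible computation~\cite{Ben73}.] If an injective map $E$ and its
inverse are computable in polynomial time, then $\ket{w}\mapsto\ket{E(w)}$ has
exact polynomial-time uniform circuits that return all work qubits to
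$\ket{0}$.
\item[Characterization of $\PP$~\cite{FFK94}.] If $f$ is an integer-valued
polynomial-time function and $c$ is a positive integer, then
$\{w:\sum_{\pi\in\bit^{|w|^c}}f(w,\pi)>0\}\in\PP$.
\end{description}

\section{Model of Quantum State Learning}

We use the proper, worst-case model of Hiroka and Hsieh.

\begin{definition}[Quantum State Learnability~\cite{HH24}]\label{def:learn}
Let $\cC$ map $1^n$ and $x\in\bit^{\ell(n)}$ to an $m(n)$-qubit state $\psi_x$,
where $\ell$ and $m$ are polynomials. An algorithm $\cA$ \emph{learns} $\cC$ if
for every pair of polynomials $\epsilon,\delta$ there is a polynomial $t$ with
\[
\Pr\left[\TD(\psi_x,\psi_h)\le 1/\epsilon(n)\;:\;
h\leftarrow\cA(\cC,\psi_x^{\otimes t(n)},1^n)\right]\ge 1-1/\delta(n)
\]
for all large enough $n$ and every $x\in\bit^{\ell(n)}$. The output $h$ must
lie in $\bit^{\ell(n)}$.
\end{definition}

From now on we drop the argument $n$.

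\section{Quantum State Learning Algorithm with a PP Oracle}

\begin{theorem}[Learning Pure States with a $\PP$ Oracle]\label{thm:main}
For every QPT algorithm $\cC$ with pure state outputs, there are a language
$\cL\in\PP$ and a QPT oracle algorithm $\cA$ such that $\cA^{\cL}$ learns $\cC$
in the sense of Definition~\ref{def:learn}. Moreover,
$t=2\epsilon^2(3\ell+2\lceil\log\delta\rceil)$ copies and $\ell$ classical
queries suffice.
\end{theorem}

The proof uses the following two lemmas. We prove them in
Sections~\ref{sec:measure} and~\ref{sec:compare}.

\begin{lemma}[Two-Copy Measurement]\label{lem:measure}
There is a circuit $\cM$ with $2m$ input qubits and classical output,
constructible in time $\poly(m)$, with the following property. Let $p_\psi$ be
its output distribution on $\ket{\psi}\ket{\psi}$. Then, for all $m$-qubit pure
states $\psi$ and $\phi$,
\[
\sum_z\sqrt{p_\psi(z)\,p_\phi(z)}=1-\tfrac12\TD(\psi,\phi)^2 .
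\]
\end{lemma}

\begin{lemma}[Comparing Acceptance Probabilities]\label{lem:compare}
The language $\cL=\{(\cQ_0,\cQ_1):\acc(\cQ_1)>\acc(\cQ_0)\}$ is in $\PP$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first fix notation and describe the learner.
\begin{description}
\item[Notations:] Let $T=t/2$. For $y\in\bit^\ell$ and $Z=(z_1,\dots,z_T)$, put
$P_y(Z)=\prod_{s=1}^T p_{\psi_y}(z_s)$. For a string $u$ of length at most
$\ell$, let $\cQ_{Z,u}$ be the following circuit. It extends $u$ by uniformly
random bits to $y\in\bit^\ell$, runs $\cC$ to prepare $T$ pairs of copies of
$\ket{\psi_y}$, applies $\cM$ to each pair, and outputs $1$ if the list of
outcomes is $Z$. Thus $\acc(\cQ_{Z,u})$ is the average of $P_y(Z)$ over all $y$
that extend $u$.

\item[Description of $\cA^{\cL}$:]\mbox{}
\begin{enumerate}
\item Apply $\cM$ to each of the $T$ given pairs of copies of $\ket{\psi_x}$.
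Call the list of outcomes $Z$.
\item Start with the empty string $u$ and repeat $\ell$ times: append $1$ to
$u$ if $(\cQ_{Z,u0},\cQ_{Z,u1})\in\cL$, and append $0$ otherwise.
\item Output the final string, denoted $h(Z)$.
\end{enumerate}
\end{description}
This takes polynomial time. Since $\acc(\cQ_{Z,u})$ is the mean of
$\acc(\cQ_{Z,u0})$ and $\acc(\cQ_{Z,u1})$, it never decreases during Step~2.
Hence
\begin{equation}\label{eq:greedy}
P_{h(Z)}(Z)\ \ge\ 2^{-\ell}\sum_y P_y(Z)\ \ge\ 2^{-\ell}P_x(Z).
\end{equation}
The record $Z$ has distribution $P_x$. For every fixed $y$,
inequality~\eqref{eq:greedy} and Lemma~\ref{lem:measure} give
\begin{equation}\label{eq:one}
\Pr[h(Z)=y]=\sum_{Z:\,h(Z)=y}P_x(Z)
\le\sum_Z\sqrt{P_x(Z)\cdot 2^{\ell}P_y(Z)}
=2^{\ell/2}\left(1-\tfrac12\TD(\psi_x,\psi_y)^2\right)^T .
\end{equation}
We sum over the at most $2^\ell$ strings $y$ with
$\TD(\psi_x,\psi_y)>1/\epsilon$ and obtain
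\[
\Pr\left[\TD(\psi_x,\psi_{h(Z)})>1/\epsilon\right]
\le 2^{3\ell/2}\,e^{-T/(2\epsilon^2)}\le 1/\delta . \qedhere
\]
\end{proof}

\subsection{The Two-Copy Measurement}\label{sec:measure}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
We begin with the construction.
\begin{description}
\item[Notations:] Let $G=\mathbb{Z}_4^{m\times m}$. For column vectors
$j,k\in\bit^m$, let $M_{jk}=jj^\top+kk^\top\in G$. Let $[j>k]$ be $1$ if $j$
comes after $k$ in lexicographic order, and $0$ otherwise.

\item[Description of $\cM$:]\mbox{}
\begin{enumerate}
\item Apply $\ket{j}\ket{k}\mapsto\ket{M_{jk}}\ket{[j>k]}$.
\item Apply $H$ to the last qubit.
\item If the last qubit is $0$, apply the Fourier transform
$\ket{M}\mapsto|G|^{-1/2}\sum_{A\in G}\ii^{\sum_{a,b}A_{ab}M_{ab}}\ket{A}$
to the first register.
\item Measure both registers and output the result $z\in G\times\bit$.
\end{enumerate}
\end{description}

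\emph{Efficiency.} The unordered pair $\{j,k\}$ can be read off from $M_{jk}$.
The entries of this matrix lie in $\{0,1,2\}$, and its diagonal is $j+k$. If no
diagonal entry is $1$, then $j=k$ is half the diagonal. If the $a$-th diagonal
entry is $1$, then row $a$ is one of the two vectors, and subtracting it from
the diagonal gives the other. The bit $[j>k]$ gives their order. So Step~1 is
an efficient reversible computation. Step~3 is a Fourier transform over
$\mathbb{Z}_4$ on each entry, which takes two $H$ gates, a controlled-$S$ gate,
and a swap.\footnote{All of this is exact in our gate set. For
controlled-$S$, compute the AND of the two qubits, apply $S$ to it, and
uncompute. For the condition in Step~3, measure the last qubit first, and if it
is $1$, use controlled swaps to set the first register aside during the
transform.}

\emph{Amplitudes.} Let $V$ be the isometry given by Steps~1--3. Let
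$\ket{\chi}=\sum_{j,k}\chi_{jk}\ket{j}\ket{k}$ be any symmetric vector, meaning
that $\chi_{jk}=\chi_{kj}$. Steps~1 and~2 send it to
\[
\frac1{\sqrt2}\sum_{j,k}\chi_{jk}\ket{M_{jk}}\ket{0}
+\frac1{\sqrt2}\sum_{j}\chi_{jj}\ket{M_{jj}}\ket{1},
\]
because for $j\ne k$ the terms $(j,k)$ and $(k,j)$ cancel in the $\ket1$
branch. After Step~3, the amplitudes are therefore
\[
\bra{A,0}V\ket{\chi}=\frac1{\sqrt{2|G|}}\sum_{j,k}
\ii^{\,j^\top\! Aj}\,\ii^{\,k^\top\! Ak}\,\chi_{jk},
\qquad
\bra{M_{jj},1}V\ket{\chi}=\frac{\chi_{jj}}{\sqrt2},
\]
and all other amplitudes are zero. In each of these three cases,
\begin{equation}\label{eq:product}
\bra{z}V\ket{\chi}=\bigl(\bra{v_z}\otimes\bra{v_z}\bigr)\ket{\chi}
\end{equation}
for a vector $v_z$ that does not depend on $\chi$. Explicitly, $\bra{v_z}$ is
$(2|G|)^{-1/4}\sum_j\ii^{\,j^\top\! Aj}\bra{j}$, or $2^{-1/4}\bra{j}$, or $0$,
respectively.

\emph{The identity.} Apply~\eqref{eq:product} to the three symmetric vectors
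$\ket{\psi}\ket{\psi}$, $\ket{\phi}\ket{\phi}$, and
$\ket{\chi}=\frac12(\ket{\psi}\ket{\phi}+\ket{\phi}\ket{\psi})$. Their
amplitudes at $z$ are $\ip{v_z}{\psi}^2$, $\ip{v_z}{\phi}^2$, and
$\ip{v_z}{\psi}\ip{v_z}{\phi}$. Thus
$\sqrt{p_\psi(z)p_\phi(z)}=|\bra{z}V\ket{\chi}|^2$. Since $V$ is an isometry,
\[
\sum_z\sqrt{p_\psi(z)\,p_\phi(z)}=\ip{\chi}{\chi}
=\frac{1+|\ip{\psi}{\phi}|^2}{2}=1-\tfrac12\TD(\psi,\phi)^2 . \qedhere
\]
\end{proof}

\subsection{Comparing Acceptance Probabilities in PP}\label{sec:compare}

This is the standard sum-over-paths argument behind
$\mathbf{BQP}\subseteq\PP$~\cite{ADH97,FR99}.

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Defer all measurements and keep all discarded qubits. Then
\[
\acc(\cQ)=\bra{0}U_1^\dagger\cdots U_g^\dagger\,\Pi\,U_g\cdots U_1\ket{0},
\]
where $U_1,\dots,U_g$ are the gates and $\Pi$ projects the output qubit onto
$\ket1$. Expand this matrix product as a sum over sequences of intermediate
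basis strings. If $\cQ$ has $\kappa$ Hadamard gates, then each term lies in
$2^{-\kappa}\{0,\pm1,\pm\ii\}$ and is computable in polynomial time. The sum is
real, so we may replace each term by its real part. Hence a power of two times
$\acc(\cQ_1)-\acc(\cQ_0)$ is a sum of polynomial-time computable integers,
indexed by strings of polynomial length. Deciding whether such a sum is
positive is in $\PP$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Other Gate Sets}\label{sec:gates}

Suppose that $\cC$ uses another finite gate set, whose matrix entries can be
computed to $r$ bits in time $\poly(r)$. Given $(\cQ_0,\cQ_1,1^r)$, compute the
real part of each term in the last proof to polynomially many bits, so that the
total error is at most $2^{-r}$. The triples for which the rounded sum is
positive form a language in $\PP$, and we use it in place of $\cL$.

Each greedy step now decreases $\acc(\cQ_{Z,u})$ by at most $2^{-r}$, so
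\eqref{eq:greedy} becomes
$P_x(Z)\le2^\ell\bigl(P_{h(Z)}(Z)+\ell2^{-r}\bigr)$. Let $N$ be the bit length
of $Z$, and choose $r=2N+2T+\ell$. Since $\sqrt{a+b}\le\sqrt a+\sqrt b$, the
bound in~\eqref{eq:one} grows by at most
\[
2^{\ell/2}\,2^N\sqrt{\ell\,2^{-r}}\le 2^{\ell/2}\,2^{-T},
\]
so it at most doubles. The learner itself still applies only $H$, $S$, and
Toffoli gates. If another universal gate set is prescribed for it, the
Solovay--Kitaev theorem~\cite{DN06} compiles the learner with error $2^{-T}$
and polynomial overhead. Altogether the failure probability is at most
$3\cdot2^{3\ell/2}e^{-T/(2\epsilon^2)}$, so Theorem~\ref{thm:main} holds with
$3\delta$ in place of $\delta$ in the formula for $t$.

\begin{thebibliography}{BEHW87}\small

\bibitem[ADH97]{ADH97} L.~Adleman, J.~DeMarrais, and M.-D.~Huang. Quantum
computability. \emph{SIAM J. Comput.} 26(5), 1997.

\bibitem[AE07]{AE07} A.~Ambainis and J.~Emerson. Quantum $t$-designs: $t$-wise
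independence in the quantum world. \emph{CCC}, 2007.

\bibitem[BCvD05]{BCvD05} D.~Bacon, A.~M.~Childs, and W.~van Dam. From optimal
measurement to efficient quantum algorithms for the hidden subgroup problem
over semidirect product groups. \emph{FOCS}, 2005.

\bibitem[BEHW87]{BEHW87} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and
M.~Warmuth. Occam's razor. \emph{Inf. Process. Lett.} 24(6), 1987.

\bibitem[Ben73]{Ben73} C.~H.~Bennett. Logical reversibility of computation.
\emph{IBM J. Res. Dev.} 17(6), 1973.

\bibitem[BH16]{BH16} B.~G.~Bodmann and J.~Haas. Achieving the orthoplex bound
and constructing weighted complex projective 2-designs with Singer sets.
\emph{Linear Algebra Appl.} 511, 2016.

\bibitem[BO21]{BO21} C.~B\u{a}descu and R.~O'Donnell. Improved quantum data
analysis. \emph{STOC}, 2021.

\bibitem[CGG$^+$25]{CGG25} B.~Cavalar, E.~Goldin, M.~Gray, P.~Hall, Y.~Liu, and
A.~Pelecanos. On the computational hardness of quantum one-wayness.
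\emph{Quantum} 9, 1679, 2025.

\bibitem[CL21]{CL21} K.-M.~Chung and H.-H.~Lin. Sample efficient algorithms for
learning quantum channels in PAC model and the approximate state discrimination
problem. \emph{TQC}, 2021.

\bibitem[DN06]{DN06} C.~M.~Dawson and M.~A.~Nielsen. The Solovay--Kitaev
algorithm. \emph{Quantum Inf. Comput.} 6(1), 2006.

\bibitem[ES73]{ES73} P.~Erd\H{o}s and J.~L.~Selfridge. On a combinatorial game.
\emph{J. Combin. Theory Ser. A} 14, 1973.

\bibitem[FFK94]{FFK94} S.~Fenner, L.~Fortnow, and S.~Kurtz. Gap-definable
counting classes. \emph{J. Comput. Syst. Sci.} 48(1), 1994.

\bibitem[FR99]{FR99} L.~Fortnow and J.~Rogers. Complexity limitations on
quantum computation. \emph{J. Comput. Syst. Sci.} 59(2), 1999.

\bibitem[HH24]{HH24} T.~Hiroka and M.-H.~Hsieh. Computational complexity of
learning efficiently generatable pure states. arXiv:2410.04373, 2024.

\bibitem[HHH05]{HHH05} A.~Hayashi, T.~Hashimoto, and M.~Horibe. Reexamination
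of optimal quantum state estimation of pure states. \emph{Phys. Rev. A} 72,
032325, 2005.

\bibitem[HHM25]{HHM25} T.~Hiroka, M.-H.~Hsieh, and T.~Morimae. Hardness of
quantum distribution learning and quantum cryptography. arXiv:2507.01292, 2025.

\bibitem[HKP20]{HKP20} H.-Y.~Huang, R.~Kueng, and J.~Preskill. Predicting many
properties of a quantum system from very few measurements. \emph{Nature
Physics} 16, 2020.

\bibitem[Kai67]{Kai67} T.~Kailath. The divergence and Bhattacharyya distance
measures in signal selection. \emph{IEEE Trans. Commun. Technol.} 15(1), 1967.

\bibitem[Kre21]{Kre21} W.~Kretschmer. Quantum pseudorandomness and classical
complexity. \emph{TQC}, 2021.

\bibitem[KT24]{KT24} D.~Khurana and K.~Tomer. Commitments from quantum
one-wayness. \emph{STOC}, 2024.

\bibitem[RS07]{RS07} A.~Roy and A.~J.~Scott. Weighted complex projective
2-designs from bases: optimal state determination by orthogonal measurements.
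\emph{J. Math. Phys.} 48, 072110, 2007.

\bibitem[Val84]{Val84} L.~G.~Valiant. A theory of the learnable. \emph{Commun.
ACM} 27(11), 1984.

\bibitem[YOPG26]{YOPG26} S.~Yoshida, K.~Okigami, P.~M.~Posta, and D.~Grinko.
Optimal learning of covariant quantum states and channels. arXiv:2609.39280,
2026.

\bibitem[YXZ26]{YXZ26} Z.~Yang, B.~Xiao, and H.~Zhu. Sharp uniform Fisher
information bounds from projective designs. arXiv:2611.17288, 2026.

\bibitem[ZH18]{ZH18} H.~Zhu and M.~Hayashi. Universally Fisher-symmetric
informationally complete measurements. \emph{Phys. Rev. Lett.} 120, 030404,
2018.

\end{thebibliography}
\end{document}
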